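# Universality of Statistical Models for Bi-Degree Distributions of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which large dense networks can be generated by the $2$K model, the exponential family that counts the edges of a graph by the degrees of their endpoints. We show that all of them can. Every graphon is approximated, to any accuracy, by a $2$K model whose parameters are a fixed polynomial in the two normalized degrees. Equivalently, exponential random graph models based on trees of diameter at most three approximate every graph limit, whereas trees of diameter at most two are known to give only Erdős–Rényi limits. If the parameters may grow with the number of nodes, however slowly, then every exchangeable random graph is an exact limit of $2$K models. This fails for bounded parameters.

## 1 Introduction and background

**Introduction.** An *exponential random graph model* (ERGM) is specified by a list of network statistics, and one expects it to express little beyond what these statistics measure. Sadeghi and Rinaldo [14] formulated the ERGMs based on the $d$K-distributions of [11]. Their $1$K model uses the degree distribution, and their $2$K model uses the bi-degree distribution. They compared the first of these asymptotically with the Erdős–Rényi model; see also [13] for sparse graphs. Work on the second has concerned the number of estimable parameters [4, 14]. Here we ask which graph limits the $2$K model has.

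There are reasons to expect few. The bi-degree distribution of a regular graph records only its density, and misses any clustering or community structure. Moreover, ERGMs often collapse. Chatterjee and Diaconis [1] proved that models based on star counts, and models with nonnegative interaction parameters, behave like mixtures of Erdős–Rényi graphs. Other limits have been obtained from negative triangle parameters, which lead to multipartite structure [1, 15], and by assigning the nodes to blocks in advance [10]. Hard constraints on star densities also give block structure [6].

The closest universality results concern finite forcibility. Finitely many subgraph densities determine any step graphon [9]. They can also determine a graphon that contains an arbitrary given one [3], even on all but a small proportion of the nodes [7]. From [3, 7] we borrow the ideas of recognizing parts by their degrees and of adding auxiliary parts. Those constructions use graphs with cycles and products of densities. If all subgraph densities are available, approximation by ERGMs follows at once from [1] and the Stone–Weierstrass theorem. The $2$K model has only *linear* functions of the bi-degree distribution, so it cannot directly penalize the squared deviation of a block size from its target. This is the difficulty we have to overcome.

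**Contributions.** We prove that every graphon is approximated, with exponentially small failure probability, by a $2$K model with a fixed polynomial parameter function (Theorem 1). We then find the parameter growth needed for exact limits: the $2$K models with parameters bounded by $R_n$ have every random graphon as a limit if and only if $R_n\to\infty$ (Theorem 2). The main step is an explicit system of eight degree classes on which a linear function of the bi-degree distribution forces a class with unused non-edges (Proposition 2). To our knowledge, no universality result was known for ERGMs based on tree counts.

**Basic definitions and concepts.** Graphs are simple and labelled, and $n_{kl}(g)$ is the number of edges of $g$ whose endpoints have degrees $k\le l$. A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$, and a graph is identified with the graphon of its adjacency matrix. After identifying graphons at cut distance $\delta_\square$ zero, they form a compact metric space $\mathcal W$. Step graphons are dense in $\mathcal W$, and subgraph densities are continuous on it; see [8]. We write

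$$d_U(x)=\int_0^1U(x,y)\,dy,\qquad H(U)=-\frac12\iint\big(U\log U+(1-U)\log(1-U)\big)$$

for the *degree* and the *entropy*. The entropy is bounded and upper semicontinuous [2].

A continuous function $T:\mathcal W\to\mathbb R$ defines a random graph $G_n$ with $n$ nodes by

$$P(g)=\exp\{n^2T(g)-\psi_n(T)\}.\tag{1}$$

**Proposition 1** ([1, Theorems 3.1 and 3.2]). *We have $n^{-2}\psi_n(T)\to\max(T+H)$. If a closed set $\mathcal C\subset\mathcal W$ contains no maximizer of $T+H$, then $P(G_n\in\mathcal C)\le e^{-cn^2}$ for some $c>0$ and all large $n$.*

**The $d$K-graph models.** The $1$K model has one parameter for each degree. The $2$K model is

$$P(g)=\exp\Big\{\sum_{k\le l}\alpha_{kl}\,n_{kl}(g)-\psi(\alpha)\Big\}.\tag{2}$$

In [14], $n_{kl}$ is multiplied by $(k+l)/(kl)$, which only rescales the parameters. Our bounds on parameters always refer to (2).

Graphs with isolated nodes are also excluded in [14]. Joining node $1$ to all other nodes removes isolated nodes, is at most $2^n$-to-one, and changes $T$ by $o(1)$ uniformly. Hence the exclusion changes $\psi_n(T)$ by $o(n^2)$, and Proposition 1 remains true. All our results hold under either convention.

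**Structure of the paper.** Section 2 recalls why the $1$K model has only constant limits in the standard scaling. In Section 3 we construct faces of the $2$K model on which a prescribed block structure is forced, and we deduce the two theorems.

## 2 The $1$K model

**The exponential family form.** Give degree $k$ the parameter $n\phi(k/n)$, where $\phi$ is continuous. The model is then (1) with $T(U)=\int\phi(d_U(x))\,dx$. Polynomials $\phi$ correspond to star counts, that is, to trees of diameter at most two.

**Relation with the Erdős–Rényi model.** Write $H(p)$ for the entropy of the constant graphon $p$. Jensen's inequality gives

$$T(U)+H(U)\le\int_0^1\big(\phi(d_U(x))+H(d_U(x))\big)\,dx\le\max_p\big(\phi(p)+H(p)\big).$$

The first inequality is an equality only if $U(x,y)=d_U(x)$ almost everywhere, which by symmetry makes $U$ constant. So every maximizer is constant, as was shown for star counts in [1].

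## 3 The $2$K model

**The exponential family form.** Let $f$ be continuous and symmetric on $[0,1]^2$. With $\alpha_{kl}=f(k/n,l/n)$, the model (2) is (1) with $T$ equal to

$$T_f(U)=\frac12\iint U(x,y)\,f\big(d_U(x),d_U(y)\big)\,dx\,dy .$$

For $f(s,t)=s^it^j+s^jt^i$, this is the density of the *double star* formed by attaching $i$ and $j$ leaves to the ends of an edge. Thus polynomials $f$ correspond to trees of diameter at most three. Since $|T_f|\le\|f\|_\infty$, polynomial approximation shows that every $T_f$ is continuous. Let $\mathcal T$ be the linear space of functions $T_f+\text{constant}$.

**Faces of the model.** We call $\mathcal W$ a *face*, and, recursively, we call the set of maximizers over a face of a member of $\mathcal T$ a face. Faces are nonempty and compact. They play the role of the faces of the model polytope of [14].

**Lemma 1.** *Let $\mathcal F$ be a face, let $O\supset\mathcal F$ be open, and let $\zeta,A>0$. There is a $T\in\mathcal T$ with $T=0$ on $\mathcal F$, $T\le\zeta$ on $\mathcal W$, and $T\le-A$ outside $O$.*

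*Proof.* We use induction, taking $T=0$ for $\mathcal F=\mathcal W$. We may assume $\zeta\le1$. Let $\mathcal F$ be the set of maximizers of $T_1\in\mathcal T$ over a face $\mathcal F'$, with maximum $0$. Since $\mathcal F'\setminus O$ is compact, we may rescale $T_1$ so that $T_1<-A-1$ there. The open set

$$O'=\{T_1<\zeta/2\}\cap\big(O\cup\{T_1<-A-1\}\big)$$

contains $\mathcal F'$. Let $T'$ be given by the lemma for $\mathcal F'$, $O'$, $\zeta/2$ and $A+\max_{\mathcal W}T_1$. Then $T=T_1+T'$ has the required properties. ∎

The level sets of $d_U$ are the *degree classes* of $U$. For sets $A,B\subset[0,1]$, write $e(A,B)=\iint_{A\times B}U$.

**Lemma 2.** *Let $D\subset(0,1)$ be finite. The set $\mathcal W_D$ of graphons with $d_U\in D$ almost everywhere is a face, provided it is nonempty. On $\mathcal W_D$, every affine function of the measures of the degree classes and of the numbers $e(A,B)$, for degree classes $A,B$, agrees with a member of $\mathcal T$.*

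*Proof.* Choose a continuous $\phi\le1$ that vanishes near $0$ and equals $1$ exactly on $D$. For $f(s,t)=\phi(s)/s+\phi(t)/t$ we have $T_f(U)=\int\phi(d_U)$, which is maximized exactly on $\mathcal W_D$. A continuous symmetric function can take any symmetric array of values on $D^2$, which gives all linear combinations of the $e(A,B)$. The class $A$ of degree $d$ has measure $d^{-1}\sum_Be(A,B)$. ∎

**Forcing a class with unused non-edges.** Our auxiliary classes will be small independent sets whose points are adjacent to almost everything. We describe them by their non-edges.

A *scheme* consists of a finite set $I$ of classes, distinct positive numbers $c_i$ for $i\in I$, and a set of *forbidden* pairs of classes. A *state* consists of numbers $x_i\ge0$ and $e_{ij}=e_{ji}\in[0,x_ix_j]$, for $i\ne j$, such that $e_{ij}=0$ on forbidden pairs and

$$s_i:=x_i(c_i-x_i)-\sum_{j\ne i}\bar e_{ij}\ge0,\qquad\text{where }\bar e_{ij}=x_ix_j-e_{ij}.\tag{3}$$

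Here $x_i$ stands for the measure of a class, each of whose points has non-neighbours of total measure $c_i$. The *slack* $s_i$ is the amount of non-edges left over for the rest of the graph. By (3),

$$x_i>0\quad\Longrightarrow\quad x_i+\sum_{j:\ ij\text{ forbidden}}x_j\le c_i.\tag{4}$$

In particular, the states form a compact set. By an *affine* function of a state we mean one that is affine in $(x,e)$. Note that $\bar e_{ij}$ and $s_i$ are not affine.

We seek an affine function that forces positive slack in some class. Put $M=10^4$, $\mu=1/M$ and $m=M+\mu$. For $\ell,\xi\in(0,1]$, to be chosen later, consider the following scheme.

| $i$ | $a$ | $b$ | $h$ | $p_1$ | $r_1$ | $p_2$ | $r_2$ | $w$ |
|---|---|---|---|---|---|---|---|---|
| $c_i$ | $M-\mu$ | $M$ | $M+\frac23+\ell$ | $4$ | $5$ | $6$ | $7+\xi$ | $2\ell$ |

The forbidden pairs are

$$p_1r_1,\quad p_2r_2,\quad br_1,\quad br_2,\quad ha,\quad hb,\quad hr_2,\quad hw.$$

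The idea is to force $b$, $r_1$ and $r_2$ to be present. The points of $r_2$ then need $\xi$ more non-neighbours than $p_2$, $r_2$ and $b$ provide. The cheapest source is a tiny class $h$. By (4), its presence holds $x_w$ to about half of $c_w$.

For $i\ne w$, let $\sigma_i=s_i+\bar e_{iw}\ge0$, so that

$$x_i(c_i-x_i)=\sum_{j\ne i,w}\bar e_{ij}+\sigma_i.\tag{5}$$

Define

$$\begin{aligned}
u&=x_a+x_b+x_h-M,&\delta_k&=c_{p_k}-x_{p_k}-x_{r_k},&\delta&=\delta_1+\delta_2,\\
v&=u-\delta,&y&=x_{r_1}+x_{r_2}+\mu+2u,&z&=x_b+y-2,\\
\sigma&=\textstyle\sum_{i\ne w}\sigma_i,&\beta&=\textstyle\sum_{k=1}^2(\bar e_{ap_k}+\bar e_{ar_k}),
\end{aligned}$$

and let

$$N=v^2+\sigma,\qquad C=z+\frac{x_h}{100}-mv.$$

The function $C$ is affine. So is $N$. Indeed, if $X=\sum_{i\ne w}x_i$, then $v=X-M-10$, while summing (5) shows that $\sigma+X^2$ is affine.

**Lemma 3.** *There is a $K\ge1$, independent of $\ell$ and $\xi$, with the following property. If $F_0:=C+KN$ is at most $1/2$ at a state, then $\delta_1,\delta_2\ge0$ and*

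$$F_0\ge\tfrac23Q+N,\qquad\text{where }\ Q=10\delta+\beta+\frac{x_h}{200}+\frac{(x_b-y)^2}{4}.\tag{6}$$

*In particular, $F_0\ge0$ at every state.*

*Proof.* The function $C$ is bounded below uniformly in $\ell$ and $\xi$. Choose $K\ge5m^2+1$ so large that $F_0\le1/2$ implies $N\le10^{-12}$. At such a state $C\le1/2$ and $|v|\le10^{-6}$, and hence

$$x_b+y+x_h/100<3.$$

We have $y=\sum_k(x_{r_k}+2\delta_k)+\mu+2v$. If $\delta_k\ge0$, the $k$th summand is nonnegative. If $\delta_k<0$, then $x_{p_k}=0$ by (4), and the summand is $2c_{p_k}-x_{r_k}\ge3$. Since $\mu+2v>0$, it follows that $\delta_1,\delta_2\ge0$, $y>0$ and $x_h\le300$.

Put $\beta'=\bar e_{bp_1}+\bar e_{bp_2}$. Equation (5) for $a$ and for $b$ gives

$$x_a(u+\mu)+\beta+\sigma_a=e_{ab}=x_b(u+x_{r_1}+x_{r_2})+\beta'+\sigma_b.$$

Substituting $x_a=M+u-x_b-x_h$, we obtain

$$x_by=1+mu+u^2-x_h(u+\mu)+\beta-\beta'+\sigma_a-\sigma_b.\tag{7}$$

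Equation (5) for $p_k$ reads

$$x_{p_k}\delta_k=\sum_{j\ne p_k,r_k,w}\bar e_{p_kj}+\sigma_{p_k},\tag{8}$$

so $\beta'\le6\delta$. As $u=v+\delta$, we also have $x_h(u+\mu)\le300\delta+2\mu x_h$. Now $x_by=1+z+z^2/4-(x_b-y)^2/4$, and $m-306\ge10$. Therefore (7) yields

$$z+\frac{z^2}{4}\ge mv+10\delta-2\mu x_h+\beta-\sigma+\frac{(x_b-y)^2}{4}.\tag{9}$$

It remains to bound $z^2$. Write $C_+=\max(C,0)$. If $z\ge0$, then $z\le C_++m|v|$. If $z<0$, then $z/2\ge z+z^2/4$ because $z\ge-2$, and (9) gives $|z|\le2m|v|+4\mu x_h+2\sigma$. In either case the Cauchy–Schwarz inequality gives

$$\frac{z^2}{4}\le C_+^2+4m^2v^2+16\mu^2x_h^2+4\sigma^2\le\frac{C_+}{2}+4m^2N+\mu x_h.$$

Inserting this in (9), and using $1/100-3\mu\ge1/200$, we find

$$C+\tfrac12C_++5m^2N\ge Q.$$

Since $Q\ge0$, this implies $C+5m^2N\ge\frac23Q$ for either sign of $C$, and (6) follows. ∎

Next we fix the sizes of $r_1$ and $r_2$ separately. Let $\Delta_1=x_{r_1}-(\frac13-\mu)$ and $\Delta_2=x_{r_2}-\frac23$.

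**Lemma 4.** *There is a $K'>0$, independent of $\ell$ and $\xi$, such that the affine function $F_1=F_0+(\bar e_{r_1r_2}-\Delta_1\Delta_2)/K'$ satisfies*

$$F_1\ge\frac{F_0}{2}+\frac{\Delta_1^2+\Delta_2^2}{2K'}\tag{10}$$

*at every state.*

*Proof.* The products $x_{r_1}x_{r_2}$ cancel, so $F_1$ is affine. Suppose that $F_0\le1/2$. By (6), each of $\delta$, $x_h$, $v$, $x_b-y$ and $C=F_0-KN$ is $O(\sqrt{F_0})$. Hence so are $z$, $u$ and

$$\Delta_1+\Delta_2=y-1-2u=\tfrac12\big(z-(x_b-y)\big)-2u.$$

The states are uniformly bounded, so for some $K'$ the inequality $(\Delta_1+\Delta_2)^2\le K'F_0$ holds at all of them. Now use $\bar e_{r_1r_2}\ge0$ and $-2\Delta_1\Delta_2=\Delta_1^2+\Delta_2^2-(\Delta_1+\Delta_2)^2$. ∎

**Proposition 2.** *There are a scheme, a class $w$ and an affine function $F$ such that $s_w>0$ at every state minimizing $F$.*

*Proof.* In the above scheme take $\ell=1/(100K)$, let $\xi$ be sufficiently small, and put

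$$F=F_1-\frac{\xi}{20\ell}\,x_w.$$

Consider first the values

$$x_a=M-1-\xi,\quad x_b=1,\quad x_h=\xi,\quad x_w=\ell,$$

$$x_{r_1}=\tfrac13-\mu-\mu\xi,\quad x_{r_2}=\tfrac23,\quad x_{p_k}=c_{p_k}-x_{r_k}.$$

Let $e_{ab}=\mu x_a$, which equals $x_{r_1}+x_{r_2}$, and let $e_{ij}=x_ix_j$ for all other pairs that are not forbidden. Then $s_i=0$ for $i\ne w$ and $s_w=\ell(\ell-\xi)$, so this is a state. At this state $u=v=0$, $N=\xi\ell$, $C=(0.01-\mu)\xi$ and $F_1=F_0\le0.02\,\xi$. Consequently,

$$\min F\le-0.03\,\xi.$$

Now take any minimizer. Since $F_1\ge0$ and $x_w\le2\ell$, it satisfies

$$x_w\ge0.6\,\ell,\qquad F_1\le0.07\,\xi.\tag{11}$$

By (6) and (10), we have $\sigma=O(\xi)$ and $u,\Delta_1,\Delta_2=O(\sqrt\xi)$. In particular, $0<x_{r_1}<0.6<x_{r_2}<1$.

We claim that $x_h>0$. Suppose that $x_h=0$, and let

$$\rho_1=1+\delta_1-x_b,\qquad\rho_2=1+\xi+\delta_2-x_b,$$

so that $\rho_2-\rho_1\ge\xi-\delta_1$. Equation (5) for $r_1$ gives $\bar e_{r_1r_2}\le x_{r_1}\rho_1$. Thus $\rho_1\ge0$ and $\bar e_{r_1r_2}\le x_{r_2}\rho_1$. Equation (5) for $r_2$, together with (8), gives

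$$x_{r_2}\rho_2=\bar e_{ar_2}+\bar e_{p_1r_2}+\bar e_{r_1r_2}+\sigma_{r_2}\le\beta+4\delta_1+x_{r_2}\rho_1+\sigma.$$

Therefore

$$0.6\,\xi\le\beta+5\delta+\sigma\le\tfrac32F_0\le3F_1,$$

which contradicts (11).

We may now apply (4) to $h$, obtaining $x_w\le\ell-u-\Delta_2=\ell+O(\sqrt\xi)$. Since $\sum_i\bar e_{iw}\le\sigma$, we conclude that

$$s_w\ge x_w(2\ell-x_w)-\sigma\ge0.6\,\ell^2-O(\sqrt\xi)>0.\qquad∎$$

**Forcing a block structure.** Let $W$ be a step graphon with $q\ge2$ steps, of measures $\pi_k>0$, and values $W_{kl}\in(0,1)$. Its degrees are $\kappa_k=\sum_lW_{kl}\pi_l$. We call $W$ *generic* if the $2q$ numbers $\pi_k,\kappa_k$ are distinct. Perturbing first the $\pi_k$ and then the $W_{kk}$ shows that generic step graphons are dense in $\mathcal W$.

We use the slack of $w$ to hold a set of hubs of limited total measure. Maximizing the edges between different kinds of hub, as in the Motzkin–Straus theorem [12], forces every kind to be present. The degree of each hub then guarantees the size of one block.

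**Proposition 3.** *For every generic step graphon $W$ and every $\varepsilon>0$, there are a face $\mathcal F$ and a $T_0\in\mathcal T$ such that every maximizer $U$ of $T_0+H$ over $\mathcal F$ satisfies $\delta_\square(U,W)<\varepsilon$.*

*Proof.* Take the scheme of Proposition 2 and multiply every $c_i$ by a small $\tau>0$. The map $(x,e)\mapsto(\tau x,\tau^2e)$ is a bijection between the old and new states, and it multiplies slacks by $\tau^2$. So Proposition 2 still holds, now with $c_i=O(\tau)$. Among the minimizers of $F$, choose one, $(x,e)$, for which $\eta=s_w/x_w$ is largest. Then $0<\eta\le c_w$.

We first define a graphon $U^\circ$. It has auxiliary parts $V_i$ of measure $x_i$, hub parts $Y_1,\dots,Y_q$ of measure $\eta/q$, and blocks $B_k$ of measure $\nu\pi_k$. Here $\nu=1-O(\tau)$ makes the total measure one. Write $V$, $Y$ and $B$ for the three unions. Ignoring parts of measure zero, the values of $U^\circ$ are:

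- $0$ on $V_i\times V_i$, and $e_{ij}/(x_ix_j)$ on $V_i\times V_j$ for $i\ne j$;
- $0$ on $V_w\times Y$, and $1$ on $V_w\times B$;
- $1$ on $V_i\times Y$, and $1-s_i/(x_i\nu)$ on $V_i\times B$, for $i\ne w$;
- $\mathbf 1_{k\ne l}$ on $Y_k\times Y_l$, $\mathbf 1_{k=l}$ on $Y_k\times B_l$, and $W_{kl}$ on $B_k\times B_l$.

These lie in $[0,1]$ for small $\tau$. The degree is constant on each part. It equals $1-c_i$ on $V_i$ by (3), $\pi_k+O(\tau)$ on $Y_k$, and $\kappa_k+O(\tau)$ on $B_k$. For small $\tau$ these $|I|+2q$ numbers are distinct and lie in $(0,1)$. Let $D$ be the set of all of them, including $1-c_i$ when $x_i=0$. We use the same names $V_i,Y_k,B_k$ for the degree classes of any $U\in\mathcal W_D$.

By Lemma 2, the following steps define a decreasing sequence of faces. Each contains $U^\circ$.

*Step 1.* Start with $\mathcal W_D$.

*Step 2.* Minimize the sum of $e(V_i,V_i)$ over all $i$, of $e(V_i,V_j)$ over forbidden pairs, of $e(V_w,Y)$, and of $e(Y_k,B_l)$ over $k\ne l$. The minimum is zero. For any $U$ in the resulting face, the numbers $|V_i|$ and $e(V_i,V_j)$ form a state, whose slacks are $\iint_{V_i\times(Y\cup B)}(1-U)$.

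*Step 3.* Minimize $F$ of this state. On the resulting face the state is a minimizer of $F$ among all states. So $|V_w|>0$, and the slack of $w$ is at most $\eta|V_w|$. Since $e(V_w,Y)=0$, it follows that $|Y|\le\eta$.

*Step 4.* Maximize $\sum_{k<l}e(Y_k,Y_l)$. We have

$$\sum_{k<l}e(Y_k,Y_l)\le\sum_{k<l}|Y_k||Y_l|\le\binom q2\frac{\eta^2}{q^2},$$

and $U^\circ$ attains this bound. Hence $|Y_k|=\eta/q>0$ for every $k$ on the resulting face, which we call $\mathcal F$.

Let $U\in\mathcal F$. Almost every point of $Y_k$ has degree $\pi_k+O(\tau)$ and has all its neighbours in $V\cup Y\cup B_k$. Since $|V|+|Y|=O(\tau)$, we get $|B_k|\ge\pi_k-O(\tau)$ for every $k$. The $\pi_k$ sum to one, so

$$|B_k|=\pi_k+O(\tau).\tag{12}$$

By Lemma 2, choose $T_0\in\mathcal T$ that agrees on $\mathcal W_D$ with

$$\frac12\sum_{k,l}e(B_k,B_l)\log\frac{W_{kl}}{1-W_{kl}}.$$

Let $\mathrm{KL}$ denote the relative entropy of two Bernoulli distributions. By (12), uniformly on $\mathcal F$,

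$$T_0(U)+H(U)=-\frac12\sum_{k,l}\pi_k\pi_l\log(1-W_{kl})-\frac12\sum_{k,l}\iint_{B_k\times B_l}\mathrm{KL}(U\,\|\,W_{kl})+O(\tau).$$

The second sum vanishes at $U^\circ$, so it is $O(\tau)$ at every maximizer $U$. Pinsker's inequality and (12) give $\delta_\square(U,W)=O(\sqrt\tau)$. ∎

**Asymptotics.** We can now pass from faces to finite parameters.

**Theorem 1.** *For every graphon $W$ and every $\varepsilon>0$, there are a symmetric polynomial $f$ and a constant $c>0$ such that the $2$K model with $\alpha_{kl}=f(k/n,l/n)$ satisfies*

$$P\big(\delta_\square(G_n,W)\ge\varepsilon\big)\le e^{-cn^2}$$

*for all large $n$.*

*Proof.* By density we may assume that $W$ is a generic step graphon. Take $\mathcal F$ and $T_0$ from Proposition 3, and add a constant so that $\Phi=T_0+H$ has maximum $0$ on $\mathcal F$. Let $\mathcal B$ be the open $\varepsilon$-ball around $W$. By upper semicontinuity there is a $\gamma>0$ with $\Phi<-\gamma$ on $\mathcal F\setminus\mathcal B$.

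Apply Lemma 1 with $O=\mathcal B\cup\{\Phi<-\gamma\}$, $\zeta=\gamma/2$ and $A=\gamma+\max_{\mathcal W}\Phi$. The resulting function $\Phi+T$ has maximum at least $0$, and it is at most $-\gamma/2$ outside $\mathcal B$. Choose a symmetric polynomial $f$ such that $T_f$ is, up to an additive constant, uniformly within $\gamma/8$ of $T_0+T$. All maximizers of $T_f+H$ then lie in $\mathcal B$, and Proposition 1 applies. ∎

**Example 1.** Let $W$ have two equal communities, with density $0.9$ inside them and $0.1$ between them. Its degrees all equal $1/2$. The constant graphon $1/2$ therefore has the same value of every $T_f$ and larger entropy, so $W$ is never itself a maximizer. By Theorem 1, it is nevertheless approximated arbitrarily well by models that count only double stars.

The triangle density of $W$ is $0.189$, which exceeds the cube of its edge density. No maximizer in the edge–triangle model has this property. For a nonnegative triangle parameter the maximizers are constant [1, Theorem 4.1]. For a negative one, such a graphon is beaten by the constant of the same density. Thus counts of trees can generate clustering that the edge–triangle model cannot.

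**Growth of the parameters.** We now allow the parameters to depend on $n$ arbitrarily, and the limit to be random.

**Theorem 2.** *For a sequence $R_n\ge0$, the following are equivalent.*

1. *$R_n\to\infty$.*
2. *Every probability distribution on $\mathcal W$ is the weak limit of a sequence of $2$K models with $\max_{k,l}|\alpha_{kl}|\le R_n$.*
3. *Every graphon is the limit in probability of such a sequence.*

*Proof.* Clearly 2 implies 3.

*1 implies 2.* Consider a distribution with masses $\lambda_t>0$ at generic step graphons $W_1,\dots,W_J$, whose step measures and degrees are all distinct, also for different $t$. Such distributions are weakly dense. We approximate this one to any given accuracy, for all large $n$, using parameters that are bounded in $n$. A sufficiently slow diagonal choice then proves 2.

Carry out the construction of Proposition 3 for each $W_t$, with accuracy $\varepsilon$. Choose the scales in $[\tau,2\tau]$ so that the degree sets $D_t$ are disjoint, and call the resulting faces $\mathcal F_t$. We claim that their union is a face.

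In Step 1 use $D=\bigcup_tD_t$. In Step 2 impose the conditions of every copy, and also forbid edges between different copies. If an auxiliary class of copy $t$ has positive measure, its points have degree $1-O(\tau)$. The other copies then have total measure $O(\tau)$. This is smaller than any of their degrees, so they have measure zero. In Step 3, normalize each copy of $F$ to vanish at the zero state and have minimum $-1$, and minimize the sum. This is possible because the zero state has $s_w=0$ and so is not a minimizer. In Step 4, divide each objective by its maximum and maximize the sum. The result is $\bigcup_t\mathcal F_t$.

Let $L_t\in\mathcal T$ agree on $\mathcal W_D$ with the total measure of copy $t$. Add the functions $T_0$ of all copies, and subtract suitable multiples of the $L_t$. This gives a function $\Phi\in\mathcal T+H$ with maximum $0$ on each $\mathcal F_t$. For some $\gamma>0$ we have $\Phi<-\gamma$ on $\mathcal F_t\setminus\mathcal B_t$, where $\mathcal B_t$ is the open $\varepsilon$-ball around $W_t$. For small $\zeta>0$, the sets

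$$O_t=\Big\{\sum_j|L_j-\mathbf 1_{j=t}|<\zeta\Big\}\cap\{\Phi<\zeta\}\cap\big(\mathcal B_t\cup\{\Phi<-\gamma\}\big)$$

are disjoint open neighbourhoods of the $\mathcal F_t$. Take $T$ from Lemma 1, with $O=\bigcup_tO_t$ and $A$ large. For $\theta\in[-1,1]^J$, put

$$S_\theta=\Phi-H+T+\sum_t\theta_tL_t\in\mathcal T.$$

The function $S_\theta+H$ has maximum $\theta_t$ on $\mathcal F_t$. It is at most $\theta_t+3\zeta$ on $O_t$, at most $\theta_t-\gamma+2\zeta$ on $O_t\setminus\mathcal B_t$, and at most $-2$ outside $O$. Hence its maximum lies in $[\max_t\theta_t,\ \max_t\theta_t+3\zeta]$. If $2\zeta<\gamma$, all its maximizers lie in $\bigcup_t(O_t\cap\mathcal B_t)$.

The functions $n^{-2}\psi_n(S_\theta)$ have a common Lipschitz constant in $\theta$, so the convergence in Proposition 1 is uniform. Let $\theta^{(n)}$ minimize

$$n^{-2}\psi_n(S_\theta)-\sum_t\lambda_t\theta_t$$

over $\theta\in[-1,1]^{J-1}\times\{0\}$. This function is at most $3\zeta+o(1)$ at the origin, and at least $\min_t\lambda_t-o(1)$ on the relative boundary. For small $\zeta$ and large $n$ the minimizer is therefore interior. Differentiating shows that $\mathbb E L_t(G_n)=\lambda_t$ for $t<J$ in the model $S_{\theta^{(n)}}$.

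Along any subsequence with $\theta^{(n)}\to\theta$, probabilities in this model and in the model $S_\theta$ differ by a factor $e^{o(n^2)}$. By Proposition 1, $G_n\in\bigcup_t(O_t\cap\mathcal B_t)$ with probability tending to one. Since the $L_t$ are bounded, it follows that

$$P(G_n\in O_t\cap\mathcal B_t)=\lambda_t+O(\zeta)+o(1)$$

for every $t$. This is the required approximation.

*3 implies 1.* Suppose that $R_n\le R$ along a subsequence, to which we restrict. We show that the graphon of two equal disjoint cliques is not a limit.

If it were, then for some $\varepsilon_n\to0$ we would have $P(\mathcal A_n)\to1$, where $\mathcal A_n$ is the set of graphs that differ in at most $\varepsilon_nn^2$ pairs from two cliques on a bisection of the nodes. Note that $|\mathcal A_n|=e^{o(n^2)}$. Let $g\in\mathcal A_n$ maximize $E(g)=\sum\alpha_{kl}n_{kl}(g)$, and fix $0<\gamma<0.01$.

For large $n$, each half of the bisection of $g$ contains a set of $\lfloor(\frac12-\gamma)n\rfloor$ nodes that have at most $\gamma n/2$ neighbours each in the other half. All but $3\gamma n^2$ edges lie inside one of these two sets. Hence the edges inside one of them, say $Z$, contribute at least $(E(g)-3R\gamma n^2)/2$ to $E(g)$. There are at least $n^2/10$ such edges.

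Take two copies of each node of $Z$. Replace each edge inside $Z$ by either of the two perfect matchings between the copies of its endpoints. Add a clique of spare nodes to bring the number of nodes to $n$. A node of $Z$ has at most $2\gamma n$ neighbours outside $Z$, and there are at least $2\gamma n$ spare nodes. So we can join each copy to spare nodes until its degree is exactly that of the original node in $g$.

At most $3\gamma n^2$ edges meet the spare nodes, and every other edge has the same parameter as the edge it came from. We obtain at least $2^{n^2/10}$ graphs $g'$, without isolated nodes for a suitable choice of $Z$, each satisfying $E(g')\ge E(g)-6R\gamma n^2$. Therefore

$$P(\mathcal A_n)\le2^{-n^2/10}\,e^{6R\gamma n^2+o(n^2)},$$

which tends to zero for small $\gamma$. This is a contradiction. ∎

Exchangeable random graphs on $\mathbb N$ correspond to probability distributions on $\mathcal W$. Under this correspondence, weak convergence is equivalent to convergence of the laws of all finite sampled subgraphs [5]. Since the $2$K model is exchangeable, we obtain the following.

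**Corollary 1.** *For every exchangeable random graph $G$ on $\mathbb N$, there are $2$K models $G_n$ such that, for each fixed $k$, the subgraph of $G_n$ induced on $\{1,\dots,k\}$ converges in distribution to that of $G$.*

**Discussion.** At the level of dense graph limits, the $d$K hierarchy is already complete at $d=2$: no model of higher order has a limit that the $2$K model lacks. This concerns what the model can generate. It does not say that the model fitted to a given network reproduces that network. Our proof uses compactness and gives no useful bound on the degree or the coefficients of $f$ in Theorem 1. It also uses a small proportion of nodes of nearly full degree, and so it does not address sparse networks.
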